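# Echoes set the stability of localized modes in a one-dimensional critical cochlea and limit its power gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard linear, one-dimensional model of the cochlea, each localized mode peaks on a few hair cells, and its stability is thought to be decided there. Does this remain true at the edge of instability? We show that it does not. Take $N\gg1$ smoothly graded oscillators with damping of order $1/N$. Away from degenerate frequencies, the growth rate of each localized mode is, to leading order, that of its isolated oscillator plus $(\Delta/2\pi)\ln|R|$. Here $\Delta$ is the frequency spacing, and $R$ is an echo coefficient that depends on the whole cochlea and on the middle ear. An averaged law holds for irregular tuning. As $N\to\infty$, a nearly critical cochlea that is stable under every passive middle-ear load therefore has power gain at most $e^{\pi M}$, where $M$ is the number of oscillators within one linewidth. This is 13.6 dB per oscillator, and no gain at exact criticality. For the single-exponential kernel and parameters of Momi et al., we prove that tuning every oscillator exactly to its bifurcation leaves a positive fraction of the localized modes unstable for all large $N$.

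## Introduction

There are two classic accounts of what hair cell activity does for hearing. In one, each part of the basilar membrane (BM) is held near a Hopf bifurcation, where it responds strongly to weak tones [2,3]. In the other, hair cells feed power into the traveling wave on its way to the resonant place [4,5]. Several models combine critical oscillators with a traveling wave [6,7].

Momi et al. [1] asked whether such a combination is stable. In a chain of $N$ active oscillators they found a few *extended* modes, which are easily destabilized, and many *localized* modes, which they argued can be tuned independently. They state that, for their kernels, the localized modes are at least marginally stable until friction at resonance is overcompensated, and they attribute the exceptions in their numerics to small $N$. Their analytic sequel [8] identifies the localized eigenvalues with those of the isolated oscillators.

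That identification is correct at fixed damping, but at criticality the isolated growth rate is zero and stability rests entirely on the correction. Here we ask what the correction is, and how much amplification it allows.

Past work suggests where to look. A continuous BM absorbs each tone in a critical layer [9], but finitely many undamped oscillators return the energy they absorb [10]. Dawson showed that splitting a plasma into beams produces growth rates of order $\Delta|\ln\Delta|$ [11,12]. The Moldauer–Simonius relation of nuclear physics expresses a mean resonance width through the level spacing and the logarithm of an averaged scattering amplitude [13]. In the cochlea, Zweig, Lipes and Pierce required a minimum damping so that the response varies slowly from cell to cell [14]. Reflection loops underlie the standing-wave theory of spontaneous emissions [15], and instabilities of discretized models have been studied numerically [16,17].

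In this work, we prove a law of Moldauer–Simonius type for the active cochlea, with no statistical ensemble and no assumption of passivity. It holds mode by mode for smoothly graded chains, and on average for irregular ones. We then use it to bound power gain by the distance from criticality. Finally, we show that the displacement variance, which a self-tuning cell measures, diverges at the collective threshold.

## Results

We first describe the chain and define its echo coefficient. We then turn to growth rates, power gain and particular response kernels. The longer proofs are in the appendices.

### A chain of nearly critical oscillators

We use the discretization of Ref. [1], with oscillators at $x_n=n\delta$, where $\delta=L/N$ and $0<n<N$. For time dependence $e^{st}$, the pressure difference obeys

$$p_{n+1}-2p_n+p_{n-1}=\delta^2V_n(s)\,p_n,\qquad V_n=\frac{\kappa^2s^2}{Z_n(s)}. \tag{1}$$

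Here $Z_n$ is the local impedance, $\kappa$ is the fluid coupling, and the BM displacement is $h_n=p_n/(\sigma_{\rm bm}Z_n)$. With $P$ the driving pressure, the boundary conditions are

$$\frac{p_1-p_0}{\delta}=b(s)(p_0+P),\qquad p_N=0,\qquad b(s)=\frac{\beta s^2}{s^2+\xi_{\rm ow}s+\omega_{\rm ow}^2}. \tag{2}$$

A *passive window* is any choice of $\beta,\xi_{\rm ow},\omega_{\rm ow}>0$. At fixed $\omega>0$, the resulting values of $b(i\omega)$ fill the open upper half-plane.

The impedance in Ref. [1] is

$$Z(x,s)=s^2+\xi s+w(x)^2+C(x)\tilde g(x,s),\qquad w(x)=\omega_0e^{-kx}. \tag{3}$$

Here $\tilde g$ is the Laplace transform of the hair cell kernel, and $C(x)$ cancels a fraction $f$ of the friction at resonance.

Most of our results need much less than Eq. 3. Let $\Omega(x)>0$ be smooth with $\Omega'<0$, and fix a closed band $J\subset(\Omega(L),\Omega(0))$. We call the membrane *critical* if, for $s$ in a complex neighborhood of $iJ$,

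$$V(x,s)\equiv\frac{\kappa^2s^2}{Z(x,s)}=\frac{a(x,s)}{s-i\Omega(x)}, \tag{4}$$

with $a$ nonzero, smooth in $x$ and holomorphic in $s$. This is the case $f=1$.

The oscillators in the chain may deviate from Eq. 4. We write

$$V_n(s)=\frac{a_n(s)}{s-\Lambda_n},\qquad \Lambda_n=-\gamma_n+i\Omega_n,$$

with $a_n$ holomorphic, so that $\gamma_n$ is the decay rate of oscillator $n$ in isolation. We consider two classes of chains as $N\to\infty$, with all estimates uniform in $n$ and $s$.

- *Nearly critical* chains have $a_n-a(x_n,\cdot)\to0$, $\Lambda_n-i\Omega(x_n)\to0$ and $\sum_n|\gamma_n|=O(1)$.
- *Regular* chains are the subclass with $a_n=a(x_n,\cdot)+O(\delta)$ and $\Lambda_n=i\Omega(x_n)+\delta\,\ell(x_n)+O(\delta^2)$, for a Lipschitz function $\ell$. Taking $f=1-\text{const}/N$ gives such a chain.

The distance from criticality is measured by the *overlap* $M(\omega)$. When it exists, this is the continuous function such that

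$$2\sum_n\gamma_n\psi(\Omega_n)\to\int M\psi\,d\omega \tag{5}$$

for all smooth $\psi$ supported inside $J$. A regular chain has $M=\lim2\gamma_m/\Delta_m$, where $\Delta_m=|\Omega'(x_m)|\delta$ is the frequency spacing. Thus $M$ counts the oscillators within one linewidth.

### The echo coefficient

Let $v$ solve the continuum equation $v''=V(x,s)v$ with $v(L)=0$ and $v'(L)=-1$. The continuum dispersion function is

$$D(s)=b(s)v(0)-v'(0). \tag{6}$$

At $s=i\omega$, the potential has a pole at the resonant place $x_*=\Omega^{-1}(\omega)$:

$$V\simeq\frac{c}{x-x_*},\qquad c=\frac{a(x_*,i\omega)}{i|\Omega'(x_*)|}.$$

The limits $s\to i\omega\pm0$ therefore give two solutions $v_\pm$ and two values $D_\pm(\omega)$. The solutions agree for $x\ge x_*$, and we write $v_*$ for their common value at $x_*$. Across a shrinking symmetric interval about $x_*$, their slopes jump by $\pm i\pi c\,v_*$ (Appendix A).

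We define the *echo coefficient*

$$R(\omega)=\frac{D_-(\omega)}{D_+(\omega)}. \tag{7}$$

The causal response of the continuum involves only $D_+$. A finite chain is sensitive to both values.

### Growth rates of localized modes

By the *localized modes of the band* we mean the eigenvalues with $\operatorname{Im}\lambda\in J$ and $|\operatorname{Re}\lambda|\le\eta_0$, where $\eta_0>0$ is small and independent of $N$.

**Theorem 1 —** *Consider a regular chain with $N$ large.*

*(a) If $D_\pm\ne0$ on $J$, the localized modes of the band are simple. Apart from $O(1)$ modes at the band's ends, there is one for each oscillator $m$ resonant in $J$, and*

$$\lambda_m=\Lambda_m+\frac{\Delta_m}{2\pi}\log R(\Omega(x_m))+O(N^{-3/2}), \tag{8}$$

*with a continuous branch of the logarithm.*

*(b) If $|D_-|<e^{\pi M}|D_+|$ on $J$, all localized modes of the band are stable, even if $D_-$ has zeros.*

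The proof is in Appendix B. The real part of Eq. 8 is

$$\operatorname{Re}\lambda_m=\frac{\Delta_m}{2\pi}\big(\ln|R|-\pi M\big)+O(N^{-3/2}). \tag{9}$$

The oscillators near $x_*$ absorb sound by drifting out of phase with one another. After a time $T=2\pi/\Delta_m$ they come back into phase and radiate it again. In each such cycle, local damping multiplies the amplitude by $e^{-\pi M}$, and the rest of the cochlea multiplies it by $R$. At exact criticality, increasing $N$ slows the resulting growth or decay but does not change its sign.

### Robustness to irregular tuning

A sharp echo requires evenly spaced frequencies, so one might hope that disorder removes the instability. Nearly critical chains allow us to test this. Their frequencies may be displaced by many spacings and reordered, and their damping may be distributed unevenly.

**Theorem 2 —** *Consider a nearly critical chain with $D_\pm\neq0$ on $J$. For every smooth $\psi$ supported inside $J$,*

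$$\sum_\lambda\psi(\operatorname{Im}\lambda)\operatorname{Re}\lambda+\sum_n\psi(\Omega_n)\gamma_n\longrightarrow\frac1{2\pi}\int\psi\ln|R|\,d\omega, \tag{10}$$

*where $\lambda$ runs over the localized modes of the band, with multiplicity.*

The proof is in Appendix C. Such disorder can move growth from one mode to another, but it cannot change the total. In particular, if $|R(\omega)|>e^{\pi M(\omega)}$, then every neighborhood of $i\omega$ contains an unstable eigenvalue for all large $N$.

### A limit on power gain

Up to a positive constant, the power carried toward the apex is $-\operatorname{Im}(p'\bar p)$. For the causal solution $v_+$, the power entering at the base and the power deposited at the resonant place are

$$P_{\rm in}=-\operatorname{Im}\big[v_+'(0)\overline{v_+(0)}\big],\qquad P_{\rm res}=\pi\operatorname{Re}c\;|v_*|^2 .$$

Their ratio $G=P_{\rm res}/P_{\rm in}$ is the power gain of the traveling wave. It does not depend on the window. If $v_*=0$, no power is deposited.

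**Theorem 3 —** *Consider a nearly critical chain with overlap $M$, and a frequency $\omega$ inside $J$ with $v_*\ne0$. Suppose that, for each passive window, some neighborhood of $i\omega$ is free of unstable eigenvalues for infinitely many $N$. Then $P_{\rm in}>0$ and*

$$G(\omega)\le e^{\pi M(\omega)}. \tag{11}$$

*Proof.* We let the boundary condition vary, as in Weyl's circle construction [18]. The Wronskian $W=v_+'v_--v_+v_-'$ vanishes for $x>x_*$. By the jump conditions, it equals $-2\pi ic\,v_*^2\neq0$ for $x<x_*$. As a function of $b$,

$$R=\frac{b\,v_-(0)-v_-'(0)}{b\,v_+(0)-v_+'(0)}$$

is therefore a nonconstant Möbius map.

Theorem 2 gives $|R|\le e^{\pi M}$ on the upper half-plane, except at the at most two points where $D_+$ or $D_-$ vanishes. The pole $b_0=v_+'(0)/v_+(0)$ must then be finite and lie in the open lower half-plane. Since $\operatorname{Im}b_0=-P_{\rm in}/|v_+(0)|^2$, we have $P_{\rm in}>0$.

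The residue at $b_0$ is $W/v_+(0)^2$. The image of the upper half-plane is thus a disc of radius

$$\frac{|W|}{2|v_+(0)|^2|\operatorname{Im}b_0|}=\frac{\pi|c||v_*|^2}{P_{\rm in}}\ge G .$$

This disc lies within $|R|\le e^{\pi M}$, so its radius is at most $e^{\pi M}$. ∎

Each oscillator within a linewidth therefore allows at most $10\pi/\ln10\approx13.6$ dB of gain. The bound uses no WKB approximation and no particular form of kernel. At $M=0$, a cochlea that is stable under every load delivers no more power to the resonant place than it receives.

### Echoes from net friction

To connect $R$ to hair cell kernels, we use the relative net friction of Ref. [1], $\Xi(x,\omega)=\operatorname{Im}Z(x,i\omega)/\xi\omega$. We take the limit of short waves and weak friction. For comparison, the parameters of Ref. [1] give $\kappa/k\approx22$ and $\xi/w<0.1$.

**Theorem 4 —** *Let $Z=s^2+w(x)^2+\xi Z_1(x,s;\xi)$ be critical for all small $\xi\ge0$, with $Z_1$ holomorphic in $(x,s)$ near $[0,L]\times iJ$ and smooth in $\xi$. Let $\kappa\to\infty$ with $\kappa\xi$ fixed. Then $D_+$ and $v_*$ are nonzero for large $\kappa$. Uniformly over $J$ and over passive windows,*

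$$|R|=G\,|r_{\rm ow}|+O(\kappa^{-1}),\qquad \ln G=-\kappa\xi\omega^2\int_0^{x_*}\frac{\Xi(x,\omega)\,dx}{(w^2-\omega^2)^{3/2}}+O(\kappa^{-1}). \tag{12}$$

*Here $r_{\rm ow}=(b-iq_0)/(b+iq_0)$ is the window's reflection coefficient, $q_0=\kappa\omega/\sqrt{\omega_0^2-\omega^2}$, and $\Xi$ and $x_*$ are evaluated as $\xi\to0$.*

The proof is in Appendix D. The echo gains $\sqrt G$ in amplitude on its way to the base, reflects, and gains $\sqrt G$ again on its return. Every hair cell along this path contributes to the stability of the mode.

Now take a kernel proportional to $\sum_jc_je^{-\alpha_jw(x)t}$, with $\alpha_j>0$ and $\sum_jc_j/(1+\alpha_j^2)\ne0$. This covers the three families of Ref. [1] wherever they can cancel friction, and the implicit function theorem supplies the hypothesis of Theorem 4. Define weights $\mu_j\propto c_j/(1+\alpha_j^2)$ that sum to one. With $\theta=\omega/w$,

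$$\Xi=-(1-\theta^2)\sum_j\frac{\mu_j}{\theta^2+\alpha_j^2}.$$

The integral in Eq. 12 is then elementary, and the limiting gain is

$$\ln G=\frac{\pi\kappa\xi}{2k\omega}\Big[\Gamma+O\big(\omega^3/\omega_0^3\big)\Big],\qquad \Gamma=1-\sum_j\frac{\mu_j\alpha_j}{\sqrt{1+\alpha_j^2}}. \tag{13}$$

Since $\gamma\simeq(1-f)\xi/2$, the leading-order condition for stable localized modes is

$$N(1-f)>\frac{\kappa L}{2}\,\Gamma+\frac{kL\omega}{\pi\xi}\ln|r_{\rm ow}|. \tag{14}$$

**Single exponential kernel —** Here $\Gamma>0$ for every $\alpha$. For $\alpha=2$ and the published parameters, Eq. 14 gives $N(1-f)\gtrsim5.7$ at low frequencies, where $|r_{\rm ow}|\approx1$. At $f=0.99$ this means $N\gtrsim570$, consistent with the unstable localized modes reported in Ref. [1] at $N=30$ and $100$ and their absence at $N=1000$. These numbers are asymptotic estimates. The instability itself can be proved at the published parameters (Appendix E).

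**Theorem 5 —** *Take the parameters in Table I of Ref. [1], the single exponential kernel with $\alpha=2$, and $f=1$. There is a band near 190 Hz in which, for all large $N$, every localized mode is unstable. The number of these modes is proportional to $N$. The same holds for $f=1-\epsilon/N$ with sufficiently small fixed $\epsilon>0$.*

**Zero-derivative kernel —** The choice $\alpha_1=1$, $\alpha_2=2$, used for self-tuning in Ref. [1], gives $\Gamma\approx-0.21$. In the limit of Theorem 4 its echoes are attenuated. The localized modes of a band then remain stable slightly beyond $f=1$, where every isolated oscillator is unstable. Murakami found a related stabilization numerically in a viscous two-dimensional model [19].

**Sharpness of the gain limit —** Fix $\omega$, $M>0$ and a small $\epsilon>0$. For the single exponential kernel, choose $\kappa\xi$ so that the limiting value of $\ln G$ is $\pi M-\epsilon$. For large $\kappa$, Theorem 4 gives $|R|<e^{\pi M}$ for every passive window. By Theorem 1(b), a regular chain with this overlap satisfies the hypothesis of Theorem 3. Under that hypothesis, which concerns the modes near $i\omega$, the constant $\pi$ cannot be reduced.

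### What a self-tuning cell measures

In the feedback scheme of Ref. [1], a cell adjusts its activity until its mean-square displacement reaches a target. Since the threshold depends on distant cells, does this local signal still locate it? For white noise in the band $J$, define $\langle h_m^2\rangle=\frac1{2\pi}\int_J|h_m/P|^2d\omega'$.

**Theorem 6 —** *Under the hypotheses of Theorem 1(b), let $\Omega(x_m)$ tend to a frequency $\omega$ inside $J$. Then*

$$\frac{\langle h_m^2\rangle}{T}\to|B|^2\,\frac{1-e^{-2\pi M}}{2\pi M\,\big(1-|R|^2e^{-2\pi M}\big)},\qquad B=\frac{b(i\omega)\,a(x_*,i\omega)\,v_*}{\sigma_{\rm bm}\kappa^2\omega^2D_+}, \tag{15}$$

*with the value at $M=0$ defined by continuity.*

The proof is in Appendix B. For $B,R\neq0$, the right side decreases with $M$ and diverges as $\pi M\downarrow\ln|R|$. If $|R|<1$, it passes smoothly through the isolated bifurcation at $M=0$. A regular chain that meets a large target therefore sits just on the stable side of the collective threshold.

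## Discussion

At the edge of instability, a mode can be localized in space while its stability is collective. This strengthens the constraint on hair cell kernels found in Ref. [1]. Extended modes reach the helicotrema, so extra damping at the apex might control them. Equation 12 contains nothing apical to the resonant place, so at leading order such damping cannot rescue the localized modes.

The gain limit also quantifies how far the two accounts of cochlear activity can be combined. For an exponential frequency map and oscillator quality factor $Q=\omega/2\gamma$, Eq. 11 reads

$$Q\ln G\le\frac{\pi N}{kL}. \tag{16}$$

Ref. [1] estimates about 2000 independent segments. If the asymptotic bound is applied at that size, 40 dB of power gain requires $Q\lesssim140$. Canceling 99% of the friction at 1 kHz leaves room for only about 0.9 dB. The bound concerns the net power delivered to the resonant place, and it does not limit the resonant enhancement of displacement.

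Our results are for linear dynamics, a one-dimensional fluid, and bands away from the ends of the frequency map. Stability of the extended modes is a separate requirement. We also treat the segments as discrete and coupled only through the fluid. Longitudinal coupling in the tissue and short-wave fluid motion change the critical layer, and the form of the bound in their presence remains open.

# Appendices

Appendix A puts the chain and the continuum in a common form. The remaining appendices prove Theorems 1, 2, 4, 5 and 6. The notation $\lesssim$ hides constants independent of $N$.

## Appendix A. Passing through the resonant place

We use the quasi-derivative method [20]. For $\Sigma\in L^2(0,L)$, set $y=p'-\Sigma p$ and interpret $p''=\Sigma'p$ as

$$p'=\Sigma p+y,\qquad y'=-\Sigma^2p-\Sigma y. \tag{A1}$$

Let $u$ be the solution with $(p,y)=(1,b)$ at $x=0$, and let $v$ be the solution with $(p,y)=(0,-1)$ at $x=L$. Define $\mathcal D[\Sigma]=u(L)$. All our $\Sigma$ vanish at $0$, so constancy of the Wronskian gives $\mathcal D=bv(0)-v'(0)$.

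The coefficients in Eq. A1 are integrable. By Grönwall's inequality, $u$ and $v$ (in the supremum norm) and $\mathcal D$ are bounded and Lipschitz on bounded sets of $(\Sigma,b)\in L^2\times\mathbb C$.

**The chain —** Linear interpolation turns Eq. 1 exactly into Eq. A1 with

$$\Sigma_N(x)=\delta\sum_{x_n<x}V_n .$$

Write $D_N=\mathcal D[\Sigma_N]$, and $v_N$ for the corresponding $v$. In the unknowns $p_0,h_1,\dots,h_{N-1}$, the determinant of Eqs. 1–2 is a constant multiple of $D_N\prod_nZ_n$. The eigenvalues near $iJ$ are thus the zeros of $D_N\prod_n(s-\Lambda_n)$, with multiplicity.

**The continuum —** For $\operatorname{Re}s\ne0$, take $\Sigma(x)=\int_0^xV$, so that $D=\mathcal D[\Sigma]$. Integrate by parts using

$$V=\frac{a}{-i\Omega'}\,\partial_x\log(s-i\Omega).$$

As an element of $L^2(0,L)$, the logarithm is continuous in $s$ up to either side of the imaginary axis. The same then holds for $\Sigma$, and hence for $D$. The boundary values of $\Sigma$ are $\Sigma^0\pm i\pi c\,\mathbf 1_{x>x_*}$, where $\Sigma^0$ is the principal-value integral.

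Adding $c\zeta\mathbf 1_{x>x_*}$ to $\Sigma^0$ adds a jump $c\zeta p(x_*)$ to the slope. Hence

$$\mathcal D[\Sigma^0+c\zeta\mathbf 1_{x>x_*}]=\mathcal D[\Sigma^0]+c\zeta\,u(x_*)v_* . \tag{A2}$$

This is affine in $\zeta$ and equals $D_\pm$ at $\zeta=\pm i\pi$.

## Appendix B. Eigenvalues and variance of a regular chain

**The lattice sum —** Fix $m$ with $\omega=\Omega(x_m)$ in a band slightly larger than $J$, so that $x_*=x_m$. Put $\Delta=\Delta_m$ and

$$s=\Lambda_m+\Delta\nu,\qquad z=e^{-2\pi\nu}.$$

Let $|\nu|=\rho$, a fixed half-integer. The estimates below are uniform in $m$.

For $j=n-m\ne0$, let $d_j=i(\omega-\Omega(x_n))$. Then $d_j=i\Delta j(1+O(\delta|j|))$, and both $|d_j|$ and $|d_j+\Delta\nu|$ are comparable to $\delta|j|$. Regularity gives $s-\Lambda_n=d_j+\Delta\nu+O(\delta^2|j|)$. Therefore

$$\begin{aligned}\delta V_n(s)&=\frac{\delta\,a(x_n,i\omega)}{d_j}-\frac{\delta\,a(x_n,i\omega)\,\Delta\nu}{d_j(d_j+\Delta\nu)}+O(\delta/|j|)\\&=\delta V(x_n,i\omega)+c\Big(\frac1{j-i\nu}-\frac1j\Big)+O(\delta/|j|).\end{aligned} \tag{B1}$$

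The remaining term is $\delta V_m=c/(-i\nu)+O(\delta)$.

We sum these contributions over $x_n<x$.

- The function $V(x,i\omega)$ is $c/(x-x_m)$ plus a Lipschitz function. By the expansion of harmonic sums, the first terms sum to $\Sigma^0(x)+O(\delta/|x-x_m|)$ for $|x-x_m|>\delta$. For $|x-x_m|\le\delta$, the error is $O(1+\ln(\delta/|x-x_m|))$.
- The second terms are $O(j^{-2})$. Together with $c/(-i\nu)$, their sum over all integers is $i\pi c\coth\pi\nu$. Their partial sums differ from $i\pi c\coth(\pi\nu)\mathbf 1_{x>x_m}$ by $O(\min(1,\delta/|x-x_m|))$.
- The error terms sum to $O(\delta\ln N)$.

Thus

$$\big\|\Sigma_N-\Sigma^0-i\pi c\coth(\pi\nu)\mathbf 1_{x>x_m}\big\|_{L^2}\lesssim N^{-1/2}.$$

By Appendix A, on the circle $|\nu|=\rho$ the function $v_N$ is uniformly bounded, $v_N(x_m)=v_*+O(N^{-1/2})$, and

$$D_N=\frac{D_+-D_-z}{1-z}+O(N^{-1/2}). \tag{B2}$$

To pass inside the circle, set $\nu_j=(\Lambda_{m+j}-\Lambda_m)/\Delta=-ij+O(\delta)$ and

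$$\Theta(\nu)=(1-z)\prod_{|j|<\rho}\frac{\nu-\nu_j}{\nu+ij}.$$

The product $\Theta D_N$ is holomorphic in the disc, and its zeros are exactly the eigenvalues there. On the circle, $\Theta=1-z+O(\delta)$. The maximum principle gives

$$\Theta D_N=D_+-D_-e^{-2\pi\nu}+O(N^{-1/2}),\qquad|\nu|\le\rho. \tag{B3}$$

**Proof of Theorem 1 —** Suppose that $|\operatorname{Re}s|\ge\rho_0\delta$ with $\rho_0$ large. For $|x-x_n|\le\delta$,

$$|V_n(s)-V(x,s)|\lesssim\frac{\delta}{|s-i\Omega(x)|^2}.$$

Integration gives $\sup|\Sigma_N-\Sigma|\lesssim\delta/|\operatorname{Re}s|$, so $|D_N-D|\lesssim1/\rho_0$. On either side of the axis, $|D|$ is bounded below for small $\eta_0$, provided its boundary value on that side does not vanish. In case (a), all localized modes of the band therefore have $|\operatorname{Re}\lambda|<\rho_0\delta$. In case (b), this holds for those with $\operatorname{Re}\lambda\ge0$.

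Choose $\rho$ large enough that the discs $|\nu|\le\rho/2$ cover this strip as $m$ varies. In case (a), Rouché's theorem applied to Eq. B3 gives one simple zero within $O(N^{-1/2})$ of each value of $(2\pi)^{-1}\log R$, and no others. Changing the branch by $2\pi i$ amounts to changing $m$ by one, up to $O(\delta^2)$ in $\lambda$. This proves Eq. 8.

In case (b), $\operatorname{Re}s\ge0$ implies $|z|\le e^{-\pi M}+o(1)$. The right side of Eq. B3 is then bounded away from zero. ∎

**Proof of Theorem 6 —** The driven solution is $p=-bP\,v_N/D_N$. Each point of $iJ$ lies in one of the discs above. There $\Theta v_N$ is bounded, by the maximum principle, and $|\Theta D_N|$ is bounded below on the axis. Hence $|h_m/P|\lesssim|s-\Lambda_m|^{-1}$ throughout $iJ$. Frequencies with $|\omega'-\Omega_m|>\rho'\Delta$ contribute $O(T/\rho')$ to the variance.

For the remaining frequencies, use a disc about $\Lambda_m$ large enough to contain them. The value $v_N(x_m)$ involves only $V_n$ with $n>m$, so $\Theta v_N(x_m)/\nu$ is holomorphic. By the maximum principle it equals $v_*(1-z)/\nu+O(N^{-1/2})$. With Eq. B3, this gives

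$$\frac{h_m}{P}=B\,\frac{1-z}{(s-\Lambda_m)(1-Rz)}+o(T).$$

The leading term is the Laplace transform of $B\,e^{\Lambda_mt}R^{\lfloor t/T\rfloor}$. Its squared integral over $t>0$ is

$$|B|^2\frac{1-e^{-2\gamma_mT}}{2\gamma_m\,(1-|R|^2e^{-2\gamma_mT})}.$$

Apply Plancherel's theorem, let $N\to\infty$ so that $\gamma_mT\to\pi M$, and then let $\rho'\to\infty$. This proves Eq. 15. The time integral also shows that the limit decreases with $M$. ∎

## Appendix C. The sum rule for irregular chains

Write $s=\eta+i\omega$. Choose $\eta_0$ so that $|D|$ is bounded below on the two rectangles $0<\pm\eta\le2\eta_0$, $\omega\in J$. Off the axis, $\Sigma_N\to\Sigma$ uniformly, so $D_N\to D$ locally uniformly. In particular, the real parts of the eigenvalues in these rectangles tend to zero.

Let $\varphi=\eta\chi(\eta)\psi(\omega)$, where $\chi$ is a smooth cutoff supported in $|\eta|<2\eta_0$ and equal to one for $|\eta|\le\eta_0$. Since $\nabla^2\ln|s-s_0|$ is a point mass of weight $2\pi$,

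$$\sum_\lambda\varphi(\lambda)-\sum_n\varphi(\Lambda_n)=\frac1{2\pi}\iint\ln|D_N|\,\nabla^2\varphi\;d\eta\,d\omega. \tag{C1}$$

For large $N$, the left side is that of Eq. 10. We need to control the right side near the axis.

The solution $u$ of the chain satisfies

$$u_n=1+bx_n+\delta\sum_{0<l<n}(x_n-x_l)V_lu_l .$$

The discrete Grönwall inequality gives $|D_N|\lesssim\prod_n(1+L\delta|V_n|)$. We move the poles onto the axis by multiplying with

$$\Pi_N=\prod_n\frac{s-\Lambda_n}{s-i\Omega_n}.$$

Both $F=\Pi_N$ and $F=\Pi_ND_N$ are holomorphic on each rectangle, and

$$|F|\lesssim\prod_n\Big(1+\frac{|\gamma_n|+O(\delta)}{|\eta|}\Big).$$

Hence $\ln|F|\le K/|\eta|$ for a constant $K$ independent of $N$. Both choices of $|F|$ are also bounded below at the center of each rectangle, because $\sum|\gamma_n|=O(1)$, $\max|\gamma_n|\to0$ and $D_N\to D$.

Fix $0<\eta<\eta_0/2$. On the part of the right rectangle with $\operatorname{Re}s\ge\eta$, the function $K/\eta-\ln|F|$ is nonnegative and superharmonic. Its boundary average, with respect to harmonic measure seen from the original center, is at most its value there, which is $O(1/\eta)$. On the left edge over $\operatorname{supp}\psi$, the density of that measure is bounded below uniformly in $\eta$. Applying this to both choices of $F$, and to both rectangles, gives

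$$\int_{\operatorname{supp}\psi}\big|\ln|D_N(\eta+i\omega)|\big|\,d\omega\lesssim\frac1{|\eta|}. \tag{C2}$$

Near the axis, $\nabla^2\varphi=\eta\psi''$. The strip $|\eta|<\epsilon$ therefore contributes $O(\epsilon)$ to Eq. C1, uniformly in $N$, and we may replace $D_N$ by $D$ in the limit.

Finally, $\ln|D|$ is harmonic on each side and continuous up to the axis. Interior gradient estimates give $\eta\,\partial_\eta\ln|D|\to0$ as $\eta\to0$. Green's identity then yields $-\int\psi\ln|D_+|$ from the right side and $+\int\psi\ln|D_-|$ from the left. This proves Theorem 2. ∎

## Appendix D. The short-wave limit

For small $\operatorname{Re}s>0$, the pole of $V$ lies above the real $x$ axis. Thus $v_+$ is obtained by continuing $v$ below $x_*$, and $v_-$ by continuing it above. We apply the Liouville–Green method [21] along these two paths.

Set $X(x)=\int_x^L\sqrt V$, with $\operatorname{Re}\sqrt V>0$ near $L$, and write $v=V(L)^{-1/4}V^{-1/4}Y$. Then

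$$Y(X)=\sinh X+\int_0^X\sinh(X-X')\,\phi\,Y\,dX',$$

where

$$\int|\phi|\,|dX|=\int\big|V^{-1/4}(V^{-1/4})''\big|\,|dx|=O(\kappa^{-1})$$

on any fixed path that avoids the pole.

At $\xi=0$, the function $(\kappa^{-1}\int_{x_*}^x\sqrt V)^2$ is a conformal coordinate near $x_*$. Choose the two detours to be small semicircles in this coordinate. Then $\operatorname{Re}X$ is nondecreasing along each path from $L$ to $0$, and its final value is of order $\kappa$.

Restoring $\xi=O(\kappa^{-1})$ changes $X$ by $O(1)$. The kernel $e^{X'-X}\sinh(X-X')$ therefore stays bounded, as does its analogue with $\cosh$. By Grönwall's inequality, $Y$ and $dY/dX$ both equal $\tfrac12e^X(1+O(\kappa^{-1}))$ at $x=0$.

For $x<x_*$, the two continuations give $\sqrt V=\pm iq$, where $q=\kappa\omega/\sqrt Z$ has positive real part. With $\Phi=\int_0^{x_*}q\,dx$, we have $X_\pm(0)=X(x_*)\pm i\Phi$. Hence

$$\frac{v_\pm'(0)}{v_\pm(0)}=\mp iq_0+O(1),\qquad\Big|\frac{v_-(0)}{v_+(0)}\Big|=e^{2\operatorname{Im}\Phi}\big(1+O(\kappa^{-1})\big). \tag{D1}$$

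Criticality means that $Z(x,i\omega)/(x_*-x)$ is smooth, and it is positive at $\xi=0$. Expanding its inverse square root in $\xi$ shows that $2\operatorname{Im}\Phi$ equals the right side of the second formula in Eq. 12.

Equation D1 gives

$$P_{\rm in}=(q_0+O(1))|v_+(0)|^2,\qquad 2\pi|c||v_*|^2=|W|=(2q_0+O(1))|v_+(0)v_-(0)|.$$

So $v_*\ne0$. Since $\arg c=O(\xi)$, we also get $G=e^{2\operatorname{Im}\Phi}(1+O(\kappa^{-1}))$.

Finally, $D_\pm=v_\pm(0)(b\pm iq_0+O(1))$, with an error independent of $b$. Every passive window has $|b+iq_0|\ge q_0$. This shows that $D_+\ne0$ and gives the formula for $|R|$, proving Theorem 4. ∎

## Appendix E. Instability at the published parameters

We measure length in units of $1/k$ and rates in $\mathrm{s}^{-1}$. Table I of Ref. [1] gives

$$\kappa^2=\frac{2\rho W_{\rm bm}}{A_{\rm cs}\sigma_{\rm bm}k^2}\approx503.4,\qquad\beta=\frac{2\rho A_{\rm ow}}{A_{\rm cs}\sigma_{\rm ow}k}\approx2.279,$$

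where $\rho$ now denotes the fluid density. Also $\xi=100$, $\xi_{\rm ow}=500$ and $\omega_{\rm ow}=3000\pi$. The frequency $w$ obeys $w'=-w$ and falls from $41600\pi$ to about $1043.8$.

At $f=1$ and $\alpha=2$, Eq. 3 factors as

$$Z=(s^2+\Omega^2)\frac{s+2w+\xi}{s+2w},\qquad\Omega^2=w^2+2\xi w,$$

so the membrane is critical. Choose $x_*$ with $w_*=1100$. Then $\omega^2=1.43\times10^6$, which is about 190 Hz, and

$$|b|<0.038,\qquad\operatorname{Im}b<2.56\times10^{-4}.$$

At this frequency $V=-A(1+it)$, where

$$A=\frac{\kappa^2\omega^2\phi}{\Omega^2-\omega^2},\qquad\phi=1-\frac{\xi(2w+\xi)}{\omega^2+(2w+\xi)^2},\qquad t=\frac{\omega\xi}{S},\qquad S=\omega^2+4w^2+2\xi w .$$

Here $0.958<\phi<1$, $|\phi'|<0.042$ and $S_*=6.49\times10^6$.

**A monotone flux —** Put $\tau=t^2/t_*$ and $H=\operatorname{Im}[(1-i\tau)p'\bar p]$. For any solution $p$, away from $x_*$,

$$H'=-\tau\Big[|p'|^2+\frac{\tau'}{\tau}\operatorname{Re}(p'\bar p)+\mu|p|^2\Big],$$

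where $0<\tau'/\tau<4$ and

$$\mu=A\Big(\frac{t_*}{t}-1\Big)=\frac{\kappa^2\omega^2\phi}{S_*}\cdot\frac{4(w+w_*)+2\xi}{w+w_*+2\xi}>390 .$$

Set $y=p'+0.4p$. Using $3.2|y||p|\le0.2|y|^2+12.8|p|^2$, we obtain

$$-H'\ge\tau\big(0.8|y|^2+375|p|^2\big). \tag{E1}$$

For $p=v$ we have $H(L)=0$, so $H(x_*+0)>0$. For $p=u$ we have $H(0)<2.6\times10^{-4}$, since $\tau(0)<10^{-9}$. We now show that this $H$ becomes negative before $x_*$.

**Amplitude of the basal solution —** For $x<x_*$,

$$\frac{A'}{A}=2+\frac{2\omega^2-2\xi w}{\Omega^2-\omega^2}+\frac{\phi'}{\phi}>1.9,$$

because the middle term is negative only for $w>14300$, where it exceeds $-0.014$.

Let $x_1$ be the point where $A=1$. Direct evaluation gives $A(0)>0.04$ and $w(x_1)>26000$. It follows that $x_1<1.7$ and

$$\int_0^{x_1}(x_1-x)|V|\,dx<\frac{1.001}{1.9^2}<0.28 .$$

The equation $u(x)=1+bx+\int_0^x(x-x')Vu\,dx'$ then gives $|u|<1.48$ on $[0,x_1]$, and $|u(x_1)|>0.52$.

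For $p=u$, define $E=|y|^2+(A+0.16)|u|^2$. Then $E(x_1)>0.31$ and

$$E'=0.8|y|^2+\big[A'-0.8(A+0.16)\big]|u|^2+2At\operatorname{Im}(u\bar y).$$

Between $x_1$ and the point $w=1800$, we have $1\le A<332$ and $t<0.0082$. There $A'\ge1.6(A+0.16)$, so

$$E'\ge(0.8-t\sqrt A)E\ge0.6E .$$

The interval $1800\le w\le2600$ has length greater than $0.36$. On it, $E>0.31\times10^{0.6}>1.2$ and $\tau>9\times10^{-4}$, and Eq. E1 gives $-H'\ge0.8\tau E$. Across this interval alone, $H$ falls by more than

$$0.36\times0.8\times(9\times10^{-4})\times1.2>3.1\times10^{-4}.$$

Hence $H(x_*-0)<0$ for $p=u$.

**Matching —** Neither $u$ nor $v$ vanishes at $x_*$, since otherwise its $H$ would tend to zero there. Equation A2 therefore has a unique root $\zeta_0$. The corresponding solution equals $u$ to the left of $x_*$ and a nonzero multiple of $v$ to the right.

The number $(1-it_*)c$ is real and positive. The logarithmic singularity of $p'$ thus drops out of $H$, and the jump of $H$ at $x_*$ is

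$$(1-it_*)c\,|u(x_*)|^2\operatorname{Im}\zeta_0 .$$

This jump is positive, so $\operatorname{Im}\zeta_0>0$. Since $D_\pm=c\,u(x_*)v_*(\pm i\pi-\zeta_0)$, we conclude that $|D_-|>|D_+|$.

By continuity, the inequality holds at nearby frequencies. The function $D$ is holomorphic for $\operatorname{Re}s>0$ and positive for real $s>0$. By the reflection principle, $D_+$ cannot vanish on an interval. There is therefore a closed band near 190 Hz on which $|D_-|>|D_+|>0$. Theorem 1(a), with $M=0$ or $M=O(\epsilon)$, proves Theorem 5. ∎
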